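\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Cover}{\operatorname{Cover}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}

\title{Threshold Refinement: Complete Transformer Verification\\ in Polynomial Time via Readout Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient exact solvers for softmax attention stop at a single row, and composing rows, heads and layers leaves a gap between the certificate and the true worst case. We prove that a small random perturbation of the readout allows this gap to be closed in polynomial time. Consider a smooth transformer encoder with fixed depth and head count, bounded norms, and arbitrary width and context length $K$, in which an adversary controls a fixed number of coordinates of every token. At any fixed noise level, with high probability, all local minima of the margin over separated finite token sets lie in a list of $K^{O(1)}$ inputs. A deterministic algorithm builds this list in polynomial time and thus finds the exact worst case. Over continuous $\ell_\infty$ boxes it returns a certificate and an attack that differ by $O(\log^2K/K^2)$, and it decides robustness with probability $1-O(\log^2K/K)$. No realization of the noise makes it answer incorrectly. Without noise, even a gap of $K^{-\gamma}$ is NP-hard for every $\gamma>0$. With noise, the problem is hard again once attention scores may grow logarithmically.
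\end{abstract}

\section{Introduction}

When a transformer verifier fails, either the model is vulnerable or the bound is loose. A complete verifier tells these cases apart. We ask when one can run in time polynomial in the context length and the width.

\begin{table}[t]
\centering\small
\caption{Guarantees for softmax attention. Only the last row assumes bounded norms and readout noise. Its exponent depends on those parameters, the number of heads, and the token sets' dimension and separation.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Scope & Gap & Cost\\
\midrule
Vertex-Softmax \cite{vertex} & One row, score box & $0$ & $O(K\log K)$\\
Root finding \cite{ataei1} & One row, fixed query or listed tokens & $0$ & Polynomial\\
Moment relaxation \cite{ataei2} & Whole network & $O(\text{radius}^2)$ & Conic program\\
Branch-and-bound \cite{genbab} & Whole network & Shrinks with splits & No polynomial bound\\
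\midrule
Threshold Refinement & Whole network & $0$ or $\tilde O(K^{-2})$ & Polynomial\\
\bottomrule
\end{tabular}
\end{table}

Rezazadeh and Gholami Davoodi \cite{vertex} solved the problem for one attention row whose scores range over a box. If $\rho$ is the minimum of $c^\top\softmax(s)$, then each optimal score separately minimizes $(c_j-\rho)e^{s_j}$, so only $K+1$ of the $2^K$ vertices need to be examined. They identify four losses that remain: correlations between scores, coupling of scores with values, incompatible worst cases across rows, and relaxation of later layers. Removing all four means solving
\begin{equation}
  m^\star=\min_{x\in X_1\times\cdots\times X_K}m(x),
  \label{eq:problem}
\end{equation}
where $m$ is the margin of the whole network and $X_i$ is the set of perturbations of token $i$.

We show that a collapse to polynomially many candidates also occurs in \eqref{eq:problem}, once the readout is slightly perturbed. The scalar $\rho$ becomes a \emph{state} in a Hilbert space, and given the state each token again solves its own problem. The state has infinitely many coordinates, so it cannot be gridded. Suppose, however, that it is known to accuracy $\delta$. The noise makes near-ties rare, so only an $O(\delta)$ fraction of the tokens is undecided. Together these tokens move the state by $O(\delta)$. Improving the accuracy to $\delta/2$ therefore requires only constant \emph{relative} accuracy, which costs a constant number of branches in any dimension. After about $\log_2K$ halvings, $O(\log K)$ tokens remain undecided. We call this procedure \emph{Threshold Refinement}.

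The main difficulty is that the states visited depend on the noise, so they could be exactly those at which many tokens tie. We exclude this by removing $O(\log K)$ tokens at a time and using coarser scales to bound the number of states that the remaining tokens can sustain.

\paragraph{Contributions.}
\begin{itemize}
\item For fixed-depth, norm-bounded transformers with readout noise, we solve \eqref{eq:problem} exactly in polynomial time over separated finite token sets, such as synonym lists or quantized patches (Theorem~\ref{thm:main}). The exponent is independent of the width.
\item For continuous boxes we obtain a gap of $\tilde O(K^{-2})$ at any fixed radius, and a verifier that is complete with high probability (Corollary~\ref{cor:complete}). Below a radius independent of $K$, no branching is needed (Corollary~\ref{cor:small}).
\item We prove that neither the noise nor the bound on the scores can be dropped, and that the running time cannot be polynomial in the inverse noise level (Proposition~\ref{prop:hard}).
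\end{itemize}

\paragraph{Positioning.}
Bound propagation for transformers \cite{shi,bonaert,wei} is sound but incomplete. The closest guarantees are due to Ataei. For one row of one head, \cite{ataei1} gives exact algorithms for a fixed query or listed substitutions, and proves NP-hardness for two tokens of unbounded dimension. For whole networks, \cite{ataei2} gives a relaxation whose gap is of second order in the radius. Our gap vanishes with the context length at a fixed radius. Our noise model follows smoothed analysis \cite{spielman}. In that setting, Soltanalian \cite{soltanalian} showed that parameter noise does not make exact ReLU verification easy, so a positive result has to use the structure of the network. To our knowledge, no polynomial-time complete verifier was known for multilayer softmax attention in such a setting. Table~\ref{tab:comparison} compares the guarantees, and Appendix~\ref{app:related} credits the techniques we use.

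\section{Problem Setup}
\label{sec:setup}

The input set is $\calX=X_1\times\cdots\times X_K$ with $K\ge2$. Each $X_i$ is a finite list or a box inside the unit ball of $\R^d$, of diameter at most $\epsilon\le1$. The nominal token and the scale are absorbed into the embedding, so $d$ counts only perturbed degrees of freedom, such as pixels per patch or one-hot synonyms per word. Norms are Euclidean or induced. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering\small
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$K,\ L,\ N$ & Context length, total number of heads, instance size\\
$d,\ \epsilon$ & Dimension and diameter bound of the token sets\\
$B,\ \sigma,\ \kappa$ & Norm bound, noise level, separation of the noisy features\\
$z(x)$ & State of input $x$\\
$\psi_i(a;z)$ & Cost of giving token $i$ the value $a$ at state $z$\\
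$S_i(z,\delta),\ D(z,\delta)$ & Surviving values of token $i$, and mean diameter of these sets\\
$\calE(\delta)$ & Inputs that survive at their own state\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Network.}
Let $h_i^0=G_{0i}(x_i)$. For $l=1,\ldots,L$, let
\begin{equation}
  (q_i^l,k_i^l,v_i^l)=W_{li}(h_i^{l-1}),\qquad
  u_i^l=\frac{\sum_{j=1}^K e^{\langle q_i^l,k_j^l\rangle}v_j^l}{\sum_{j=1}^K e^{\langle q_i^l,k_j^l\rangle}},\qquad
  h_i^l=G_{li}(h_i^{l-1},u_i^l).
  \label{eq:network}
\end{equation}
A multi-head layer is a sequence of such steps that store their outputs in $h$, so $L$ is the total number of heads. A head with zero scores performs mean pooling. The margin is
\begin{equation}
  m(x)=\frac1K\sum_{i=1}^K\Bigl[f_i(h_i^L)+\sigma\bigl\langle\xi_i,o_i(x_i,h_i^L)\bigr\rangle\Bigr],
  \label{eq:margin}
\end{equation}
where the second term is the readout noise. The network is \emph{$B$-bounded} if each map $W_{li},G_{li},f_i,o_i$ is $C^2$, has norm at most $B$ at the origin, and has first and second derivatives of norm at most $B$. All widths are arbitrary. This covers residual connections, positional and rotary embeddings, and GELU or SiLU blocks with bounded weights.

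\paragraph{Noise.}
The features $o_i$ take values in $\R^p$ and have first coordinate $1$. The $\xi_i$ are independent standard Gaussian vectors, each conditioned on $\|\xi_i\|\le2\sqrt p$, an event of probability at least $3/4$. We take $0<\sigma\le p^{-1/2}$. The network and $\calX$ are chosen adversarially before the noise is drawn.

The noise must be able to distinguish two values of a token. Freeze all keys and values at those of some input $y\in\calX$, run token $i$ on the value $a$, and let $o(a)$ be its features. The network is \emph{$\kappa$-separating} if $\|o(a)-o(b)\|\ge\kappa\|a-b\|$ for all $i$, all $y$, and all $a,b\in X_i$. There are two main examples.
\begin{itemize}
\item With $o_i=(1,x_i)$, the noise adds a random affine term to the margin. Then $\kappa=1$ for \emph{every} network. At any fixed input the added term has standard deviation $O(\sigma/\sqrt K)$.
\item With $o_i=(1,h_i^L)$, the noise perturbs the weights of a linear classifier on the final tokens. Separation holds, for instance, if the embedding is bi-Lipschitz and every residual branch is a contraction when keys and values are frozen.
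\end{itemize}

As in \cite{vertex}, we work in real arithmetic with exponentials. The size $N\ge K$ includes the network and all listed token values, and we assume that the token-wise maps and their Jacobians can be evaluated in time polynomial in $N$. An input is a \emph{local minimum} if no change of a single token lowers $m$. Finally, put
\begin{equation}
  \chi=1+\frac{\epsilon\sqrt d}{\sigma\kappa^2}.
\end{equation}

\section{Exact End-to-End Optimization}
\label{sec:exact}

We state the main result first and then its three ingredients. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[End-to-end threshold exactness]
\label{thm:main}
For all $B$, $L$ and $c\ge1$ there is a constant $C$ such that the following holds with $\nu=Cd\chi^2$. On every $B$-bounded, $\kappa$-separating network with $L$ heads, a deterministic algorithm runs in time $N^{\nu}$ and aborts with probability at most $K^{-c}$ over the noise. Whenever it does not abort:
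\begin{enumerate}
\item[(a)] It returns a number $\underline m$ and an input $\hat x\in\calX$ with
\begin{equation}
  \underline m\le m^\star\le m(\hat x)\le\underline m+\nu^3\,\frac{\log^2K}{K^2}.
\end{equation}
\item[(b)] If distinct points of each $X_i$ are at distance at least $\omega\in(0,1]$, it also describes a set of at most $K^{\nu^2/\omega}$ inputs that contains every local minimum. Hence $m^\star$ and all minimizers are found exactly in time $N^{2\nu^2/\omega}$.
\end{enumerate}
\end{theorem}

A single token can move the margin by order $1/K$. The gap in (a) is much smaller, and it rarely contains the decision boundary.

\begin{corollary}[Complete verification over boxes]
\label{cor:complete}
With probability at least $1-K^{-c}-2\nu^3\log^2K/(\sigma K)$, the algorithm either certifies that $m>0$ on $\calX$ or returns $\hat x\in\calX$ with $m(\hat x)\le0$.
\end{corollary}

\paragraph{Decoupling the tokens.}
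Let $\varphi(q)=(q^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\varphi(q),\varphi(k)\rangle=e^{\langle q,k\rangle}$. Head $l$ sees the context only through
\begin{equation}
  \theta_l(x)=\frac1K\sum_{j=1}^K(v_j^l,1)\otimes\varphi(k_j^l).
\end{equation}
Indeed, contracting this tensor with $\varphi(q_i^l)$ gives the numerator and denominator in \eqref{eq:network}, divided by $K$. Now treat $\theta=(\theta_1,\ldots,\theta_L)$ as a free variable, and run token $i$ alone on the value $a$, reading its attention outputs from $\theta$. Let $m_i(a;\theta)$ be its summand in \eqref{eq:margin}, $o_i(a;\theta)$ its features, and $E_{li}(a;\theta)=(v_i^l,1)\otimes\varphi(k_i^l)$ its contribution to head $l$. For a \emph{state} $z=(\theta,\lambda)$, define
\begin{equation}
  \psi_i(a;z)=m_i(a;\theta)+\sum_{l=1}^L\langle\lambda_l,E_{li}(a;\theta)-\theta_l\rangle,
  \qquad
  \Psi(x;z)=\frac1K\sum_{i=1}^K\psi_i(x_i;z).
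\end{equation}
For fixed $z$, the function $\psi_i$ depends on the noise only through $\xi_i$. For a single row, at the stationary state below, it reduces to a positive multiple of the cost $(c_i-\rho)e^{s_i}$ of \cite{vertex}, plus a constant.

Let $\Phi_i(a;z)$ be the vector whose $\theta_l$-block and $\lambda_l$-block are, respectively,
\begin{equation}
  E_{li}(a;\theta)
  \qquad\text{and}\qquad
  \nabla_{\theta_l}\Bigl[m_i(a;\theta)+\sum_{l'>l}\langle\lambda_{l'},E_{l'i}(a;\theta)\rangle\Bigr],
  \label{eq:Phi}
\end{equation}
and let $\bar\Phi(x;z)=\frac1K\sum_i\Phi_i(x_i;z)$. Order the blocks as $\theta_1,\ldots,\theta_L,\lambda_L,\ldots,\lambda_1$, and let $P_s$ project onto the first $s$ of them. Each block of $\Phi_i$ depends only on earlier blocks of $z$. Thus $z=\bar\Phi(x;z)$ has a unique solution $z(x)$, which one forward and one backward pass compute.

\begin{lemma}[Decoupling]
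\label{lem:decouple}
There are $\Lambda=\Lambda(B,L)\ge1$ and a product $\calZ$ of convex sets, one per block, that does not depend on the noise, has diameter at most $\Lambda$, and contains every $z(x)$. For $z,z'\in\calZ$ and all noise vectors of norm at most $2\sqrt p$:
\begin{enumerate}
\item[(i)] $\psi_i$, $o_i$ and $\Phi_i$ are $\Lambda$-Lipschitz in $a$, and $\Phi_i$ is $\Lambda$-Lipschitz in $z$. The difference $\psi_i(\cdot;z)-\psi_i(\cdot;z')$ is $\Lambda\|z-z'\|$-Lipschitz.
\item[(ii)] $|\Psi(x;z)-m(x)|\le\Lambda\|z-z(x)\|^2$.
\item[(iii)] $\|P_s(z-z(x))\|\le\Lambda\|P_s(z-\bar\Phi(x;z))\|$ for every $s$.
\item[(iv)] $\|z(x)-z(y)\|\le\frac\Lambda K\sum_i\|x_i-y_i\|$. Changing the values and noise vectors of $n$ tokens moves the state by at most $\Lambda n/K$.
\end{enumerate}
For given inputs $y$, the values $\psi_i(a;z(y))$ and all inner products among the vectors $\Phi_i(a;z(y))$ are computable in polynomial time.
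\end{lemma}

\paragraph{The threshold test.}
From now until the end of Section~\ref{sec:algorithm} the $X_i$ are finite, since boxes will be replaced by grids. Define
\begin{equation}
  S_i(z,\delta)=\bigl\{a\in X_i:\ \psi_i(a;z)\le\psi_i(b;z)+\Lambda\delta\|a-b\|\ \text{ for all }b\in X_i\bigr\}.
\end{equation}
This set contains the minimizers of $\psi_i(\cdot;z)$, and Lemma~\ref{lem:decouple}(i) gives
\begin{equation}
  S_i(z,\delta)\subseteq S_i(z',\delta+\|z-z'\|).
  \label{eq:shift}
\end{equation}
We write
\begin{equation}
  S(z,\delta)=\prod_iS_i(z,\delta),\quad
  D(z,\delta)=\frac1K\sum_i\diam S_i(z,\delta),\quad
  \calE(\delta)=\{x:x\in S(z(x),\delta)\}.
\end{equation}

\begin{lemma}[Few ties at a fixed state]
\label{lem:ties}
Let $\alpha=18\Lambda^2\epsilon\sqrt d/(\sigma\kappa^2)$. For every fixed $z=(\theta(y),\lambda)\in\calZ$ with $y\in\calX$, and every $\delta>0$, we have $\E_{\xi_i}\diam S_i(z,\delta)\le\alpha\delta$.
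\end{lemma}

\begin{lemma}[Width-free cover]
\label{lem:cover}
There is $C_0=C_0(B,L)$ with the following property. Let $S=\prod_iS_i\subseteq\calX$ be nonempty with $\frac1K\sum_i\diam S_i\le D$, and let $Kr^2\ge C_0D>0$. One can compute a set $\Cover(S,r)\subseteq S$ of at most $\exp(C_0dD^2/r^2)$ inputs such that every $x\in S$ has $\|z(x)-z(y)\|\le r$ for some $y\in\Cover(S,r)$. The time is at most $N^{C_0(1+D^2/r^2)}\exp(C_0dD^2/r^2)$.
\end{lemma}

Lemma~\ref{lem:ties} suggests that $D$ is proportional to the current resolution. The size in Lemma~\ref{lem:cover} depends on $D$ and $r$ only through their ratio, so it would then be the same at every scale.

\section{Threshold Refinement Margin Bound}
\label{sec:algorithm}

Algorithm~\ref{alg:refine} alternates the threshold test with the cover. Its parameters are
\begin{equation}
\begin{gathered}
  A=48\alpha+\frac1{4\Lambda},\qquad \beta=\exp(256C_0dA^2),\qquad M=\beta^{\log_2K},\\
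  n=\lceil\log_2M+(c+1)\log_2K\rceil,\qquad
  \delta_t=32\Lambda^22^{-t},\qquad
  \delta_*=\frac{\max\{32\Lambda^2n,\,16C_0A\}}{K}.
\end{gathered}
\end{equation}
Let $T$ be the largest $t\ge0$ with $\delta_t\ge\delta_*$, or $0$ if there is none. Then
\begin{equation}
  A=O(\chi),\qquad T\le\log_2K,\qquad \Lambda^2/K\le\delta_T\le2\delta_*=O(d\chi^2\log K/K).
  \label{eq:sizes}
\end{equation}
Here and in the proofs, $O(\cdot)$ hides only functions of $B$, $L$ and $c$. For an input $y$, its \emph{best response} $\hat y$ is obtained by minimizing each $\psi_i(\cdot;z(y))$ over $X_i$.

\begin{algorithm}[t]
\caption{Threshold Refinement}
\label{alg:refine}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the perturbed network and finite sets $X_1,\ldots,X_K$
\STATE $\calY_0\leftarrow\{y^0\}$ for any $y^0\in\calX$
\FOR{$t=0,\ldots,T$}
  \STATE \textbf{if} some $y\in\calY_t$ has $D(z(y),7\delta_t)>A\delta_t$ \textbf{then} abort
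  \IF{$t<T$}
    \STATE $\calY_{t+1}\leftarrow\bigcup_{y\in\calY_t}\bigl\{y'\in\Cover\bigl(S(z(y),2\delta_t),\delta_{t+1}\bigr):\ \|z(y')-z(y)\|\le3\delta_{t+1}\bigr\}$
  \ENDIF
\ENDFOR
\STATE Choose $y\in\calY_T$ minimizing $\Psi(\hat y;z(y))$
\STATE \textbf{return} $\underline m=\Psi(\hat y;z(y))-\Lambda\delta_T^2$, \ $\hat x=\hat y$, \ and the sets $S(z(y'),2\delta_T)$ for $y'\in\calY_T$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Soundness and tightness]
\label{prop:sound}
For every noise realization on which Algorithm~\ref{alg:refine} does not abort, each local minimum lies in one of the returned sets, and
\begin{equation}
  \underline m\le m^\star\le m(\hat x)\le\underline m+(\Lambda+\Lambda^3A^2)\delta_T^2.
\end{equation}
\end{proposition}

Lemma~\ref{lem:ties} cannot be applied directly at the states $z(y)$, because they depend on all of the noise. The next statement is the core of the analysis.

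\begin{proposition}[Few ties at every visited state]
\label{prop:abort}
Algorithm~\ref{alg:refine} aborts with probability at most $K^{-c}$.
\end{proposition}

The same constant $A$ has to work at every scale. Losing a constant factor per scale would make $A$ a power of $K$ and the covers superpolynomial. In the proof, earlier scales enter only through a count $M$ of possible states, and an $n$th moment reduces that count to the factor $M^{1/n}\le2$.

\begin{corollary}[No branching at small radii]
\label{cor:small}
There is $c_0=c_0(B,L)>0$ such that, if $\epsilon\sqrt d\le c_0\sigma\kappa^2$, Propositions~\ref{prop:sound} and~\ref{prop:abort} remain true when the call to $\Cover$ is replaced by $\{\hat y\}$. The algorithm is then the iteration $y\leftarrow\hat y$ for $O(\log K)$ rounds, together with the abort test.
\end{corollary}

\section{Hardness}
\label{sec:hard}

The hypotheses on the noise and the scores are needed already for one head.

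\begin{proposition}[Necessity of the hypotheses]
\label{prop:hard}
Let $L=d=1$ and $o_i=(1,x_i)$, let $B$ be a suitable absolute constant, and let each $X_i$ consist of two points at distance $1$.
\begin{enumerate}
\item[(a)] If $\sigma=0$, approximating $m^\star$ within $K^{-\gamma}$ is NP-hard for every $\gamma>0$. The same holds for $X_i=[0,1]$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm finds a minimizer with probability $2/3$ in time polynomial in $N$ and $1/\sigma$.
\item[(c)] Allow queries and keys of norm $O(\sqrt{\log K})$. For every sufficiently small constant $\sigma$, no polynomial-time algorithm finds a minimizer with probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{proposition}

These statements are in the bit model. The reductions use only the size of the noise, so it may be rounded to polynomially many bits.

\section{Limitations}

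Theorem~\ref{thm:main} is a complexity result, and we report no experiments. First, the constant $C$ grows very rapidly with $B$ and $L$, so the algorithm is not practical at the norms of trained language models. Bounded norms also force all attention weights to be of order $1/K$. Second, the certificate concerns the perturbed model, and the probability bound assumes that $\calX$ does not depend on the noise. Soundness does not need this assumption. Third, the exponent depends on $1/\sigma$, so the guarantee is weaker than smoothed polynomial time in the sense of \cite{spielman}. Proposition~\ref{prop:hard}(b) rules out that stronger form. Fourth, the proof needs $C^2$ maps and unmasked attention, and it does not cover ReLU blocks or causal masks. Finally, over continuous boxes we determine the sign of $m^\star$ with high probability, but its value only up to $\tilde O(K^{-2})$.

\section{Conclusion}

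The threshold structure of a single softmax row extends to a whole norm-bounded transformer with a randomly perturbed readout. Given one shared state, the tokens optimize separately, and only polynomially many states need to be examined. This accounts for score correlations, score--value coupling, interactions between rows and nonlinear suffixes at once. Natural next steps are to treat causal masks and to replace $\Lambda$ by local certified bounds, which could make the branch-free iteration usable on trained models.

\appendix

\section{Extended Related Work}
\label{app:related}

Smoothed and average-case exact algorithms are known when variables interact through a fixed number of linear forms. Examples include knapsack-type problems \cite{beier}, low-rank quasi-concave minimization \cite{kelner}, multiobjective problems \cite{roglin}, and random integer programs with few constraints \cite{dey}. Their exponents grow with the number of forms, whereas our state has unbounded dimension. Lemma~\ref{lem:ties} is a metric version of the winner-gap bound in \cite{beier}.

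Dense optimization problems have additive approximation schemes based on exhaustive sampling \cite{akk}, and fixing clearly decided variables before treating the rest appears in \cite{schudy}. The cost of these schemes is exponential in the inverse accuracy. Lemma~\ref{lem:cover} uses Maurey's sampling argument \cite{pisier}, enumerated as in \cite{barman}, but only at constant relative accuracy. The decoupling combines the feature-map form of attention \cite{kath} with the Lagrangian view of backpropagation \cite{lecun}. It plays the role that Dinkelbach's linearization \cite{dinkelbach} plays in \cite{vertex,ataei1}.

\section{Proof Details}
\label{app:proofs}

We use two standard facts \cite[Chapter~7]{vershynin}. For a finite subset $P$ of a Hilbert space, let $w(P)=\E\max_{u\in P}\langle g,u\rangle$, where $g$ is standard Gaussian on the span of $P$. \emph{Sudakov's minoration} states that if the points of $P$ are at least $\rho$ apart, then $\log|P|\le C'w(P)^2/\rho^2$ for an absolute constant $C'$. The \emph{Sudakov--Fernique inequality} implies that for a $\Lambda$-Lipschitz map $F$ on a finite set $X\subset\R^d$,
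\begin{equation}
  w(F(X))\le\Lambda\,w(X)\le\Lambda\sqrt d\,\diam X.
  \label{eq:width}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:decouple}}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $B$ and $L$ alone.

\emph{Step 1: the domain.}
An attention output is a convex combination of values. By induction on $l$, we can therefore choose bounded radii $b_l$ such that the queries, keys and values of head $l$ have norm at most $b_l$ whenever the output of each earlier head $l'$ has norm at most $b_{l'}$. Let $\mathcal C_l$ be the convex hull of $\{(v,1)\otimes\varphi(k):\|v\|,\|k\|\le b_l\}$. For $\theta_l\in\mathcal C_l$ and $\|q\|\le b_l$, the denominator read from $\theta_l$ is at least $e^{-b_l^2}$, and the output has norm at most $b_l$. Hence $E_{li}(a;\theta)\in\mathcal C_l$ for all $\theta\in\prod_l\mathcal C_l$.

On a ball of radius $b\ge1$, the map $q\mapsto q^{\otimes j}$ and its first two derivatives have norm at most $(j+1)^2b^j$. So $\varphi$ and its first two derivatives are bounded there, in every dimension. Also $\sigma\|\xi_i\|\le2$. By the chain rule, $m_i$, $o_i$, $E_{li}$ and their first two derivatives in $(a,\theta)$ are at most some bounded $\Gamma$ on $\{\|a\|\le1\}\times\prod_l\mathcal C_l$.

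For $l=L,\ldots,1$, put $\tau_l=\Gamma(1+\sum_{l'>l}\tau_{l'})$, and let $\calZ=\prod_l\mathcal C_l\times\prod_l\{\|\lambda_l\|\le\tau_l\}$. By \eqref{eq:Phi}, each $\Phi_i(a;\cdot)$ maps $\calZ$ into itself. By convexity so does $\bar\Phi(x;\cdot)$, and $2L$ iterations of this map reach $z(x)$. Thus $z(x)\in\calZ$.

\emph{Step 2: parts (i) and (ii).}
The first two derivatives of $\psi_i$, and the first derivatives of $o_i$ and $\Phi_i$, are at most some bounded $\Lambda_0$ on the convex set $\{\|a\|\le1\}\times\calZ$. This gives (i). The gradient $\nabla_{\lambda_l}\Psi(x;z)$ is the $\theta_l$-block of $\bar\Phi(x;z)-z$, and $\nabla_{\theta_l}\Psi(x;z)$ is its $\lambda_l$-block. So $z(x)$ is a stationary point of $\Psi(x;\cdot)$. Its $\theta$-part is $\theta(x)$, and therefore $\Psi(x;z(x))=m(x)$. Taylor's theorem gives (ii).

\emph{Step 3: parts (iii) and (iv).}
Since $\calZ$ is a product and each block of $\Phi_i$ depends only on earlier blocks,
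\begin{equation}
  \|P_s(\bar\Phi(x;z)-\bar\Phi(x;z'))\|\le\Lambda_0\|P_{s-1}(z-z')\|.
  \label{eq:triangular}
\end{equation}
Taking $z'=z(x)$ gives
\[
  \|P_s(z-z(x))\|\le\|P_s(z-\bar\Phi(x;z))\|+\Lambda_0\|P_{s-1}(z-z(x))\|.
\]
Induction yields (iii) with constant $(1+\Lambda_0)^{2L}$. For (iv), apply this bound with $s=2L$ to the new instance, taking $z$ to be the old state. The residual $z-\bar\Phi$ is the average change of the vectors $\Phi_i(\cdot;z)$. The $i$th change is at most $\Lambda_0\|x_i-y_i\|$ if only the value is altered, and at most $\diam\calZ$ in every case. Let $\Lambda$ be the largest constant obtained.

\emph{Step 4: computation.}
A token uses $\theta_l$ only through its contraction with $\varphi(q_i^l)$, and $q_i^l$ does not depend on $\theta_l$. The $\lambda_l$-block of $\Phi_i$ is thus $g\otimes\varphi(q_i^l)$ for a finite vector $g$ found by backpropagation. So every block of $\Phi_i$ is an elementary tensor, and every block of $z(y)$ is an average of $K$ of them. All required quantities follow from $\langle g\otimes\varphi(q),g'\otimes\varphi(q')\rangle=\langle g,g'\rangle e^{\langle q,q'\rangle}$.
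\end{proof}

\subsection{Proof of Lemma~\ref{lem:ties}}

\begin{proof}
Write $\psi_i(a;z)=g(a)+\sigma\langle\xi,o(a)\rangle$ with $\xi=\xi_i$. Here $g$ and $o$ are deterministic, and $\kappa\|a-b\|\le\|o(a)-o(b)\|\le\Lambda\|a-b\|$. Let $V(u)=\min_{a\in X_i}[g(a)+\langle u,o(a)\rangle]$. For now let $\xi$ be an unconditioned Gaussian, let $\zeta$ be an independent copy, and put $s=\Lambda\delta/\kappa$.

\emph{Step 1: at a near-tie, extra noise lowers the minimum.}
Fix $\xi$. Let $a^\star$ minimize $\psi_i$, and let $a\in S_i(z,\delta)$ be farthest from $a^\star$. Put $\rho=\|o(a)-o(a^\star)\|$. Then $\rho\ge\frac\kappa2\diam S_i(z,\delta)$ and $\psi_i(a;z)-\psi_i(a^\star;z)\le s\rho$. Restricting the minimum to $\{a^\star,a\}$ gives
\[
  V(\sigma\xi+s\zeta)\le V(\sigma\xi)+s\langle\zeta,o(a^\star)\rangle+s\min\{0,\ \rho+\langle\zeta,o(a)-o(a^\star)\rangle\}.
\]
A standard normal variable $Z$ has $\E(Z-1)_+>1/13$. Hence
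\begin{equation}
  V(\sigma\xi)-\E_\zeta V(\sigma\xi+s\zeta)\ge\frac{s\rho}{13}\ge\frac{s\kappa}{26}\diam S_i(z,\delta).
  \label{eq:gain}
\end{equation}

\emph{Step 2: on average, extra noise changes little.}
The vector $\sigma\xi+s\zeta$ has the law of $\sigma'\xi$, where $\sigma'=\sqrt{\sigma^2+s^2}\le\sigma+s^2/(2\sigma)$. Moreover $V(\sigma'\xi)\ge V(\sigma\xi)+(\sigma'-\sigma)\min_a\langle\xi,o(a)\rangle$. By \eqref{eq:width}, the left side of \eqref{eq:gain} thus has mean at most $s^2\Lambda\epsilon\sqrt d/(2\sigma)$. It follows that
\[
  \E\diam S_i(z,\delta)\le\frac{13\Lambda^2\epsilon\sqrt d}{\sigma\kappa^2}\,\delta.
\]
Conditioning on $\|\xi\|\le2\sqrt p$ multiplies this bound by at most $4/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Put $\rho=r/(5\Lambda^2)^{2L}$. For $C_0$ large enough, $K\rho^2\ge\Lambda^2D$. In Steps 1--3 we fix the state $z$ of some input and write $F(x)=\bar\Phi(x;z)$.

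\emph{Step 1: a list of targets.}
Fix $x^0\in S$. For $x\in S$, let $U$ be a random vector that equals
\[
  \frac{D}{\diam S_i}\bigl(\Phi_i(x_i;z)-\Phi_i(x_i^0;z)\bigr)
\]
with probability $\diam S_i/(KD)$ for each $i$ with $|S_i|>1$, and equals zero with the remaining probability. Then $\E U=F(x)-F(x^0)$ and $\|U\|\le\Lambda D$. The average of $I=\lceil\Lambda^2D^2/\rho^2\rceil$ independent copies has mean squared error at most $\rho^2$. Over all $x$, the vector $U$ takes at most $N+1$ values. Call $F(x^0)$ plus an average of $I$ such values a \emph{target}. There are at most $(N+1)^I$ targets, and each $F(x)$ is within $\rho$ of one.

\emph{Step 2: from targets to inputs.}
For each target $u$, start at $y=x^0$. Change one token within $S$ as long as some such change lowers $\|F(y)-u\|^2$ by more than $\rho^2/K$. The initial value is at most $\Lambda^2D^2$, so there are at most $KI$ changes.

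Let $y$ be the result, and suppose $x\in S$ has $\|F(x)-u\|\le\rho$. Put $\Delta_i=(\Phi_i(x_i;z)-\Phi_i(y_i;z))/K$. The stopping rule gives $2\langle F(y)-u,\Delta_i\rangle+\|\Delta_i\|^2\ge-\rho^2/K$ for every $i$. Since $\diam S_i\le1$, we have $\sum_i\|\Delta_i\|^2\le\Lambda^2D/K\le\rho^2$. Summing over $i$ gives $2\langle F(y)-u,F(x)-F(y)\rangle\ge-2\rho^2$, and so
\[
  \rho^2\ge\|F(x)-u\|^2\ge\|F(x)-F(y)\|^2-2\rho^2.
\]
Thus $\|F(x)-F(y)\|\le2\rho$.

\emph{Step 3: thinning.}
Among the inputs found, greedily keep a maximal set $Y(z)$ whose $F$-values are at least $\rho$ apart. Every $x\in S$ then has $\|F(x)-F(y')\|\le3\rho$ for some $y'\in Y(z)$. The set $F(S)$ is a Minkowski sum, so \eqref{eq:width} gives $w(F(S))\le\Lambda\sqrt d\,D$. By Sudakov's minoration, $\log|Y(z)|\le C'\Lambda^2dD^2/\rho^2$.

\emph{Step 4: matching one block at a time.}
Let $Y^0=\{x^0\}$ and $Y^s=\bigcup_{y\in Y^{s-1}}Y(z(y))$. We claim that every $x\in S$ has some $y\in Y^s$ with $\|P_s(z(x)-z(y))\|\le(5\Lambda^2)^s\rho$. This is trivial for $s=0$. Given such a $y$ for $s-1$, choose $y'\in Y(z(y))$ as in Step~3. Apply Lemma~\ref{lem:decouple}(iii) to the input $y'$ and the state $z(x)=\bar\Phi(x;z(x))$, and then use \eqref{eq:triangular} twice:
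\begin{align*}
  \|P_s(z(x)-z(y'))\|
  &\le\Lambda\bigl\|P_s\bigl(\bar\Phi(x;z(x))-\bar\Phi(y';z(x))\bigr)\bigr\|\\
  &\le\Lambda\bigl(3\rho+2\Lambda\|P_{s-1}(z(x)-z(y))\|\bigr)\le(5\Lambda^2)^s\rho.
\end{align*}
This proves the claim, and we take $\Cover(S,r)=Y^{2L}$. The size bound follows from Step~3, applied $2L$ times. Each set $Y(z)$ takes time $N^{O(I)}$, which gives the time bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sound}}

\begin{proof}
\emph{Step 1: invariants.}
Whenever the algorithm constructs $\calY_t$, the following hold.
\begin{enumerate}
\item[(I1)] Every $x\in\calE(\delta_t)$ has some $y\in\calY_t$ with $\|z(x)-z(y)\|\le\delta_t$. By \eqref{eq:shift}, $x\in S(z(y),2\delta_t)$.
\item[(I2)] $\calY_t\subseteq\calE(7\delta_t)$.
\item[(I3)] $|\calY_t|\le\beta^t$.
\end{enumerate}
For $t=0$, we have $\delta_0\ge\diam\calZ$, and $\calE(\delta_0)=\calX$ because $\psi_i$ is $\Lambda$-Lipschitz.

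Suppose stage $t<T$ does not abort. Lemma~\ref{lem:cover} applies with $D=A\delta_t$ and $r=\delta_t/2$, since $K\delta_t\ge16C_0A$. Each cover has at most $\beta$ elements, which gives (I3). If $x\in\calE(\delta_{t+1})\subseteq\calE(\delta_t)$, take $y$ from (I1). The cover contains some $y'$ with $\|z(x)-z(y')\|\le\delta_{t+1}$. Then $\|z(y')-z(y)\|\le3\delta_{t+1}$, so $y'$ is kept, which gives (I1). Finally, every kept $y'$ lies in $S(z(y),4\delta_{t+1})\subseteq S(z(y'),7\delta_{t+1})$, which gives (I2).

\emph{Step 2: local minima survive.}
Let $x$ be a local minimum, and let $x'$ replace $x_i$ by $b\in X_i$. By Lemma~\ref{lem:decouple}(ii) and (iv),
\[
  0\le m(x')-m(x)\le\frac{\psi_i(b;z(x))-\psi_i(x_i;z(x))}{K}+\frac{\Lambda^3\|b-x_i\|^2}{K^2}.
\]
Since $\|b-x_i\|\le1$, this shows $x\in\calE(\Lambda^2/K)\subseteq\calE(\delta_T)$. By (I1), $x$ lies in a returned set.

\emph{Step 3: the two bounds.}
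Let $x^\star$ be a global minimizer, and take $y\in\calY_T$ from (I1). By Lemma~\ref{lem:decouple}(ii),
\[
  m^\star\ge\Psi(x^\star;z(y))-\Lambda\delta_T^2\ge\Psi(\hat y;z(y))-\Lambda\delta_T^2\ge\underline m.
\]
Now let $y$ be the input that the algorithm chooses. By (I2), both $y$ and $\hat y$ lie in $S(z(y),7\delta_T)$. The abort test and Lemma~\ref{lem:decouple}(iv) give $\|z(\hat y)-z(y)\|\le\Lambda A\delta_T$. Hence $m(\hat y)\le\Psi(\hat y;z(y))+\Lambda^3A^2\delta_T^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:abort}}

\begin{proof}
Stages $t\le3$ never abort, because $D\le1\le A\delta_t$. Fix $4\le t\le T$ and put $\delta=\delta_t$. Let $\mathcal G$ be the event that the algorithm reaches stage $t$. From $\delta_*\le\delta\le\delta_0$ and $A\ge1/(4\Lambda)$ we get
\begin{equation}
  n\le K,\qquad \Lambda n/K\le\delta,\qquad KA\delta\ge2n.
  \label{eq:room}
\end{equation}

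\emph{Step 1: earlier stages bound the number of states.}
On $\mathcal G$, invariants (I1) and (I3) at stage $t-4$ place $\calE(16\delta)$ inside at most $\beta^{t-4}$ product sets. Since that stage did not abort, each has mean diameter at most $16A\delta$. Apply Lemma~\ref{lem:cover} to each of them with $r=\delta$, which is allowed because $K\delta\ge16C_0A$. Thus, on $\mathcal G$, the states of $\calE(16\delta)$ are covered by at most $\beta^{t-3}\le M$ balls of radius $\delta$.

\emph{Step 2: a net that ignores the noise of $n$ tokens.}
Fix a set $J$ of $n$ tokens. Let $z^J(x)$ be the state of $x$ when $\xi_j$ is replaced by $0$ for all $j\in J$. Its $\theta$-part is still $\theta(x)$. Define
\[
  Z^J=\bigl\{z^J(x):\ x\in\calX,\ \ x_i\in S_i(z^J(x),8\delta)\text{ for all }i\notin J\bigr\}.
\]
Let $\calN^J$ be a smallest subset of $Z^J$ that comes within $4\delta$ of every point of $Z^J$, with ties broken by a fixed order on sets of inputs. Both $Z^J$ and $\calN^J$ are functions of $(\xi_i)_{i\notin J}$ alone.

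We claim that $|\calN^J|\le M$ on $\mathcal G$. Let $z=z^J(x)\in Z^J$, with $x$ as in the definition. Form $x'$ from $x$ by replacing each $x_j$, $j\in J$, with a minimizer of $\psi_j(\cdot;z)$ under the true noise. Then $x'\in S(z,8\delta)$. By Lemma~\ref{lem:decouple}(iv) and \eqref{eq:room}, $\|z(x')-z\|\le\delta$. So $x'\in\calE(9\delta)\subseteq\calE(16\delta)$ by \eqref{eq:shift}. Step~1 now covers $Z^J$ by at most $M$ balls of radius $2\delta$. Choosing one point of $Z^J$ in each ball that meets it proves the claim.

\emph{Step 3: the net controls the visited states.}
Let $y\in\calY_t$. By (I2), $y\in S(z(y),7\delta)$. Also $\|z^J(y)-z(y)\|\le\delta$, so $z^J(y)\in Z^J$. Hence some $z\in\calN^J$ is within $5\delta$ of $z(y)$, and
\begin{equation}
  S_j(z(y),7\delta)\subseteq S_j(z,12\delta)\qquad\text{for all }j.
  \label{eq:transfer}
\end{equation}
Define
\[
  Q_J=\mathbf 1\{|\calN^J|\le M\}\sum_{z\in\calN^J}\ \prod_{j\in J}\diam S_j(z,12\delta).
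\]
Given $(\xi_i)_{i\notin J}$, the net is fixed and the factors of each product are independent. Lemma~\ref{lem:ties} therefore gives $\E Q_J\le M(12\alpha\delta)^n$.

\emph{Step 4: an $n$th moment.}
Suppose the algorithm aborts at stage $t$. Then $\mathcal G$ holds, and for some $y\in\calY_t$ the numbers $R_j=\diam S_j(z(y),7\delta)\in[0,1]$ have sum greater than $KA\delta$. Summing over ordered tuples of distinct indices, one index at a time, and using \eqref{eq:room},
\[
  n!\sum_{|J|=n}\prod_{j\in J}R_j\ \ge\ \prod_{i=0}^{n-1}(KA\delta-i)\ \ge\ (KA\delta/2)^n.
\]
By Step~2 and \eqref{eq:transfer}, $\prod_{j\in J}R_j\le Q_J$ for every $J$. Markov's inequality, applied to $n!\sum_JQ_J$, gives
\[
  \Pr[\text{abort at stage }t]\le\frac{K^nM(12\alpha\delta)^n}{(KA\delta/2)^n}
  =M\Bigl(\frac{24\alpha}{A}\Bigr)^n\le M2^{-n}\le K^{-c-1}.
\]
There are at most $K$ stages, so a union bound finishes the proof.
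\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: finite sets.}
Run Algorithm~\ref{alg:refine}. By (I3) and \eqref{eq:sizes}, it handles $K^{O(d\chi^2)}$ inputs. Each call to $\Cover$ has $D/r=2A=O(\chi)$. The total time is therefore $N^{O(\chi^2)}K^{O(d\chi^2)}$ for every noise realization. Proposition~\ref{prop:abort} bounds the abort probability. By Proposition~\ref{prop:sound} and \eqref{eq:sizes}, the gap is $O(d^2\chi^6\log^2K/K^2)$. This proves (a) for large enough $C$.

\emph{Step 2: boxes.}
Divide each side of each box into $K^2$ equal parts, and apply Step~1 to the resulting grids. The new instance has size $N^{O(d)}$, so the time is still $N^{O(d\chi^2)}$. Every $x\in\calX$ has a grid input $y$ with $\|x_i-y_i\|\le K^{-2}$ for all $i$. By Lemma~\ref{lem:decouple},
\[
  |m(x)-m(y)|\le|\Psi(x;z(y))-\Psi(y;z(y))|+\Lambda\|z(x)-z(y)\|^2\le2\Lambda^3K^{-2}.
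\]
Subtracting $2\Lambda^3K^{-2}$ from the lower bound proves (a) for boxes.

\emph{Step 3: separated sets.}
By comparing volumes, an $\omega$-separated set of diameter $R$ in $\R^d$ has at most $(1+2R/\omega)^d\le e^{2dR/\omega}$ points. Each returned product set thus has at most $\exp(2dKA\delta_T/\omega)=K^{O(d^2\chi^3/\omega)}$ elements. There are at most $M=K^{O(d\chi^2)}$ such sets, and together they contain all local minima. Evaluating $m$ on their union proves (b).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:complete} and~\ref{cor:small}}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Let $\eta=\nu^3\log^2K/K^2$. If the algorithm neither aborts nor decides, then $\underline m\le0<m(\hat x)$, and so $|m^\star|\le\eta$. The first coordinate of $o_1$ is $1$, so $m^\star$ equals $\sigma\xi_{1,1}/K$ plus a function of the other noise coordinates. If $\xi_1$ were unconditioned, $|m^\star|\le\eta$ would have probability at most $2\eta K/(\sigma\sqrt{2\pi})$. Conditioning costs a factor of at most $4/3$, which leaves at most $2\eta K/\sigma$.
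\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Take $c_0=1/(3456\Lambda^3)$, so that $A\le1/(2\Lambda)$. If stage $t$ does not abort, Lemma~\ref{lem:decouple}(iv) gives $\|z(x)-z(\hat y)\|\le\Lambda A\delta_t\le\delta_{t+1}$ for every $y\in\calY_t$ and $x\in S(z(y),2\delta_t)$. Since $\hat y\in S(z(y),2\delta_t)$, the set $\{\hat y\}$ has all the properties of $\Cover$ that the proofs use.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
The quadratic readouts below are evaluated only on the unit ball. We cut them off smoothly outside it, so that they are $B$-bounded. Since $\|\xi_i\|\le2\sqrt2$ and $\|o_i\|\le\sqrt2$, the noise changes the margin by at most $4\sigma$.

\emph{Part (a).}
Take a graph on $V\ge3$ vertices with Laplacian $H$, so that $\|H\|\le V$. Let $K=V^{\lceil4/\gamma\rceil}$, and assign $K/V$ tokens to each vertex. Let $X_i$ be $\{0,1\}$ or $[0,1]$. A token of vertex $j$ has zero query, zero key, and value $x_ie_j\in\R^V$. Every attention output is then $u=\bar x/V$, where $\bar x_j\in[0,1]$ is the mean of the tokens of vertex $j$. With the readout $-u^\top Hu/V$, the margin is $-\bar x^\top H\bar x/V^3$. This is concave in $\bar x$, so its minimum is $-\operatorname{maxcut}/V^3$. An error of $K^{-\gamma}\le V^{-4}$ therefore determines the maximum cut.

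\emph{Part (b).}
Use the same network with $K=V$, $X_i=\{0,1\}$ and $\sigma=V^{-3}/10$. Since $8\sigma<V^{-3}$, every minimizer of the perturbed margin is a maximum cut.

\emph{Part (c).}
Take a cubic graph on $K$ vertices, and let $X_i=\{\pm\frac12\}$. Put
\[
  k_j=\sqrt{3\log K}\,e_j,\qquad q_i=\sqrt{3\log K}\sum_{j\sim i}e_j,\qquad v_j=x_j,
\]
and use the readout $x_iu_i$. In row $i$, the three neighbors receive equal weights, and all other tokens together receive at most $K^{-2}$. The margin is thus within $4\sigma+K^{-2}$ of $\frac14-\frac12\phi(x)$, where $\phi(x)$ is the fraction of edges that $x$ cuts. A minimizer has $\phi$ within $16\sigma+4K^{-2}$ of the optimum, which is at least $\frac12$. Approximating Max-Cut on cubic graphs within some constant factor less than $1$ is NP-hard \cite{berman}, and this proves (c).
\end{proof}

\end{document}
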